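\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newcommand{\bA}{\mathbf A}
\newcommand{\pp}{\mathbf p}
\newcommand{\cS}{\mathcal S}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Bot}{\mathrm{Bot}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Can Responses Tell ``And'' from ``Or''?\\ A Second Duality between the DINA and DINO Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DINA and DINO models are known to be dual under complementation of the attributes and the responses. This paper asks when they describe the same responses, with nothing complemented. We find a second duality, which transposes a block of the $Q$-matrix and exchanges single-attribute items with multi-attribute items. It can confound two models that are each identifiable, even on an open set of parameters. For complete $Q$-matrices with three items per attribute, we prove that it accounts for every distribution common to the two models. Under a distinctness condition, it remains the only ambiguity when each item has its own unknown gate and the number of attributes is unknown. Mixing the gates removes the ambiguity. Among complete designs, $k+2$ items suffice to identify $k$, the $Q$-matrix, the gates and all parameters, and fewer items do not.

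\medskip
\noindent{\it Keywords:} Cognitive assessment, DINA model, DINO model, duality, hard-core model, identifiability, model selection, $Q$-matrix.
\end{abstract}

\section{Introduction}

A diagnostic classification model makes two statements about each item. A row of the $Q$-matrix lists the attributes that the item involves, and a gate says how they combine. The DINA model \citep{JS} demands all the listed attributes, whereas the DINO model \citep{TH} demands any one of them. The two gates lead to different conclusions about the respondents, so one would like the data to choose between them.

\citet*{LXY} proposed an estimator of the $Q$-matrix for each model and connected the two by a duality: complementing all attributes and all responses turns a DINO model into a DINA model with the same $Q$-matrix; see also \citet{CLXY} and \citet{KC}. Results therefore pass from one model to the other. In particular, the necessary and sufficient identifiability conditions of \citet{GX19,GX21} hold for both. More recently, \citet{LX} obtained conditions that allow incomplete $Q$-matrices and general Boolean operators. In these results the competing models share a given gate. The theory of two-parameter models in \citet{GX20} lets the gate vary over the items, but takes the ideal responses as known. Gates can be recovered by embedding them in a general restricted latent class model, for which \citet{XS} require two single-attribute items per attribute and further items besides.

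Much less is known about the overlap of the two models. \citet{MB} and \citet{vD} showed that diagnostic models can be rewritten in equivalent forms. For instance, a conjunctive model becomes a compensatory one on a redefined and constrained attribute space. The duality of \citet{LXY} does not settle the matter either, since it either complements the data or makes mastery lower the chance of a positive response. To our knowledge, the following question has not been studied. \emph{Which response distributions are both DINA and DINO, when all attribute profiles occur and mastery helps in both models?}

This paper makes three contributions. First, we construct such distributions by means of a second duality. The two descriptions have different $Q$-matrices and different latent classes, and they may have different numbers of attributes. Both can satisfy the conditions of \citet{GX21}. Second, we prove a converse. For complete $Q$-matrices with three items per attribute, the construction gives the whole intersection of the two models. With a distinctness condition, it gives every coincidence between tests with item-specific gates. This yields a necessary and sufficient condition for identifiability within that class. Third, we show that a test using both gates can be identified and consistently estimated with $k+2$ items, where $k$ is the number of attributes. A test using one gate needs more than $k+\log_2k$ items even if its $Q$-matrix is known.

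Two ingredients are borrowed. The $T$-matrix and the device of shifting the item parameters by row operations come from \citet{LXY}. The simplest case of our construction uses a standard property of the hard-core model on a bipartite graph: given either side, the sites on the other side are independent \citep[cf.][]{Besag}. Obtaining two models as the two marginals of one coupling is in the spirit of \citet{ES}.

Section \ref{SecMain} describes the duality and states the theorems. Section \ref{SecDisc} discusses their consequences and limits. Section \ref{SecProof} contains the proofs, except for that of one central proposition, which is in the Appendix.

\section{Main results}\label{SecMain}

\subsection{Notation and model specification}

\emph{Attributes and responses.} A subject has an unobserved profile $\bA=(A^1,\dots,A^k)\in\{0,1\}^k$ with distribution $\pp=(p_{\bA})$, and gives binary responses $R^1,\dots,R^m$. We write $\pp\succ\mathbf 0$ if all entries of $\pp$ are positive.

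\emph{Design.} A design is an $m\times k$ binary matrix $Q$ without zero rows, together with a gate for each item. The capability indicator of item $i$ is
$$\xi^i(\bA)=\min_{l:Q_{il}=1}A^l\quad\text{(AND gate)},\qquad \xi^i(\bA)=\max_{l:Q_{il}=1}A^l\quad\text{(OR gate)}.$$
An item is \emph{pure} if it requires one attribute, in which case the gates agree. Otherwise it is \emph{compound}. A design is DINA (DINO) if all its compound items are AND (OR) items. Designs that differ by a relabeling of the attributes are regarded as equal. We write $\Xi\subset\{0,1\}^m$ for the set of \emph{ideal patterns} $\xi(\bA)$.

\emph{Test.} A test $\cS$ is a design together with parameters $0\le g_i<c_i\le1$. Given $\bA$, the responses are independent, and
$$P(R^i=1\mid\bA)=\theta_i(\bA)=g_i+(c_i-g_i)\xi^i(\bA).$$

\emph{The $T$-matrix.} Put $\tau(\theta)=(1,\theta)^\top$. Let $T$ be the $2^m\times2^k$ matrix whose $\bA$-th column is $\bigotimes_i\tau(\theta_i(\bA))$. This is the saturated matrix of \citet{LXY} with a first row of ones. Tensor factors are always indexed by items, so their order is immaterial. The \emph{moment vector} $T\pp$ lists the probabilities $P(R^i=1\text{ for all }i\in I)$ and determines the response distribution. The column space of $T$ is denoted by $C(T)$.

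Primes refer to a second test on the same items, whose number of attributes $k'$ need not equal $k$.

\begin{definition}
Tests $\cS$ and $\cS'$ are \emph{confounded} if $T\pp=T'\pp'$ for some distributions $\pp,\pp'\succ\mathbf 0$. This vector is then called a \emph{common moment vector}.
\end{definition}

\subsection{The second duality}\label{SecDual}

\begin{definition}
A \emph{ladder} is a nonempty set of items, divided into a low level $L$, a possibly empty middle level $O$ and a high level $H$, with a strict partial order $\sqsubset$ such that
\begin{itemize}
\item $i\sqsubset j$ only if $i$ is on a lower level than $j$;
\item each item of $L\cup O$ precedes at least two items of $H$, and each item of $O\cup H$ follows at least two items of $L$.
\end{itemize}
\end{definition}

A ladder can be read in two ways. In its \emph{conjunctive design}, each item of $O\cup H$ is the pure item of an attribute of its own, and each $j\in L$ is the AND of the items that follow it. In its \emph{disjunctive design}, each item of $L\cup O$ is the pure item of an attribute of its own, and each $v\in H$ is the OR of the items that precede it. We mark the two readings by $\wedge$ and $\vee$. If $O$ is empty and $E$ is the $L\times H$ incidence matrix of the order, then, listing $H$ first,
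$$Q^\wedge=\begin{pmatrix}\mathcal I_{|H|}\\E\end{pmatrix},\qquad Q^\vee=\begin{pmatrix}E^\top\\\mathcal I_{|L|}\end{pmatrix}.$$
We call the item parameters of the two readings \emph{interlaced} if
\begin{equation}\label{inter}
g_i^\wedge\le g_i^\vee<c_i^\wedge\le c_i^\vee,
\end{equation}
where the first inequality is an equality exactly on $L$ and the last exactly on $H$. We omit the superscript on a shared value.

\begin{definition}
Tests $\cS$ and $\cS'$ are \emph{transposes} if the items split into three possibly empty blocks $B_+,B_-,B_0$, with no attribute of either test required in two blocks, as follows.
\begin{itemize}
\item On $B_+$, the tests $\cS$ and $\cS'$ are the conjunctive and disjunctive readings of a ladder, respectively, with interlaced parameters.
\item On $B_-$, the same holds with $\cS$ and $\cS'$ exchanged.
\item On $B_0$, they have the same design and the same item parameters.
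\end{itemize}
\end{definition}

\paragraph{The common distributions.}
Fix a ladder with interlaced parameters, and define the positive weights
$$x_j=\frac{c_j^\wedge-g_j}{c_j^\vee-c_j^\wedge}\quad(j\in L),\qquad x_v=\frac{c_v-g_v^\vee}{g_v^\vee-g_v^\wedge}\quad(v\in H).$$
They are chosen so that
\begin{equation}\label{split}
\tau(g_j)+x_j\tau(c_j^\vee)=(1+x_j)\tau(c_j^\wedge),\qquad
\tau(c_v)+x_v\tau(g_v^\wedge)=(1+x_v)\tau(g_v^\vee).
\end{equation}
For $\sigma\subset L\cup H$, let $x^\sigma=\prod_{i\in\sigma}x_i$ and
$$\tau_\sigma=\bigotimes_{j\in L\cap\sigma}\tau(c_j^\vee)\otimes\bigotimes_{j\in L\setminus\sigma}\tau(g_j)\otimes\bigotimes_{v\in H\cap\sigma}\tau(g_v^\wedge)\otimes\bigotimes_{v\in H\setminus\sigma}\tau(c_v).$$
For $u\in O$, define two projections of $\mathbb R^2$. The map $\Pi_u^\wedge$ fixes $\tau(c_u^\wedge)$ and annihilates $\tau(g_u^\wedge)$. The map $\Pi_u^\vee$ fixes $\tau(g_u^\vee)$ and annihilates $\tau(c_u^\vee)$. For an antichain $\sigma\subset L\cup H$, let $\Pi_\sigma$ be the operator on $\bigotimes_{u\in O}\mathbb R^2$ whose $u$-th factor is $\Pi_u^\wedge$ if $u$ follows a member of $\sigma$, is $\Pi_u^\vee$ if $u$ precedes one, and is the identity otherwise. By transitivity the first two cases cannot occur together. Define the linear map
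\begin{equation}\label{Phi}
\Phi\omega=\sum_{\text{antichains }\sigma\subset L\cup H}x^\sigma\,\tau_\sigma\otimes\Pi_\sigma\omega,\qquad\omega\in\bigotimes_{u\in O}\mathbb R^2.
\end{equation}

If $O$ is empty, then $\omega$ is a scalar, and \eqref{Phi} is a mixture over the independent sets of a bipartite graph with hard-core weights. Summing out $L$ by \eqref{split} gives a DINA model, and summing out $H$ gives a DINO model. Their attribute distributions are
\begin{equation}\label{loglin}
p^\wedge_{\bA}\propto\prod_{v\in H}x_v^{1-A^v}\prod_{j\in L}(1+x_j)^{\xi^j(\bA)},\qquad
p^\vee_{\bA}\propto\prod_{j\in L}x_j^{A^j}\prod_{v\in H}(1+x_v)^{1-\xi^v(\bA)},
\end{equation}
where each formula uses the attributes and indicators of its own reading.

\paragraph{Illustrative example.}
The following two tests have six items and three attributes. Here $H=\{1,2,3\}$, $L=\{4,5,6\}$, and every $x_i$ is $4$.
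\begin{center}
\begin{tabular}{c|ccc|ccc}
\hline\hline
&\multicolumn{3}{c|}{DINA}&\multicolumn{3}{c}{DINO}\\
item&row of $Q$&$g$&$c$&row of $Q'$&$g'$&$c'$\\\hline
1&100&.10&.85&110&.25&.85\\
2&010&.10&.85&101&.25&.85\\
3&001&.10&.85&011&.25&.85\\
4&110&.15&.75&100&.15&.90\\
5&101&.15&.75&010&.15&.90\\
6&011&.15&.75&001&.15&.90\\\hline
\end{tabular}
\end{center}
Give each profile with $0,1,2,3$ attributes the probability $(64,16,20,125)/297$ in the DINA model and $(125,20,16,64)/297$ in the DINO model. By \eqref{loglin}, all $64$ response probabilities agree. Each model is identifiable once its gate is given. Yet the first says that $42\%$ of the subjects have every attribute, and the second says that $42\%$ have none.

\subsection{Theoretical properties}

\subsubsection{Conditions}

Write $i\le j$ if $\xi^i(\bA)\le\xi^j(\bA)$ for all $\bA$, and put
$$\lo(i)=\{j\ne i:j\le i\},\qquad\up(i)=\{j\ne i:i\le j\}.$$
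For a pure item $i$, the set $\lo(i)$ consists of the other pure or AND items that require its attribute. Likewise, $\up(i)$ consists of the other pure or OR items that require it. Define
$$\Top=\{i\text{ pure}:\up(i)=\emptyset\},\qquad\Bot=\{i\text{ pure}:\lo(i)=\emptyset\}.$$
We use the following conditions.
\begin{itemize}
\item[C1] The design is \emph{complete}: every attribute has a pure item.
\item[C2] Every attribute is required by at least three items.
\item[C3] For distinct pure items $i$ and $j$, we have $\lo(i)\ne\lo(j)$ if $i\in\Top$, and $\up(i)\ne\up(j)$ if $i\in\Bot$.
\end{itemize}
For a DINA or DINO design satisfying C1--2, condition C3 says that the columns of $Q$ are distinct after an identity submatrix is deleted. For such designs, with the gate given, C1--3 are necessary and sufficient for $(c,g,\pp)$ to be identifiable at all values with $\pp\succ\mathbf0$ \citep{GX19}. The same holds for $(Q,c,g,\pp)$ when $k$ is given \citep[Theorem 1]{GX21}.

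\subsubsection{The intersection of the two models}

For transposes $\cS$ and $\cS'$, let $\Phi_\pm$ be the maps \eqref{Phi} of the blocks $B_\pm$, with $\Phi=1$ for an empty block. Let $T_*$ and $T'_*$ be the $T$-matrices of the subtests formed by $B_0$ and the two middle levels, keeping only the attributes that these items require.

\begin{theorem}\label{ThmDual}
Transposes that satisfy C1 are confounded. Their common moment vectors are exactly the vectors $(\Phi_+\otimes\Phi_-\otimes\mathcal I)\omega$ with first entry one, where $\omega=T_*\rho=T'_*\rho'$ for some $\rho,\rho'\succ\mathbf0$.
\end{theorem}

\begin{theorem}\label{ThmPure}
Let $\cS$ be a DINA test and $\cS'$ a DINO test, both satisfying C1--2, with any numbers of attributes. They are confounded if and only if they are transposes. In that case $B_-$ is empty and all items of $B_0$ are pure.
\end{theorem}

A \emph{twin} of a DINA model will mean a DINO model with the same response distribution that satisfies C1--2 and has $\pp'\succ\mathbf0$.

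\begin{corollary}\label{CorTwin}
Consider a DINA design that satisfies C1--2 and has $n\ge1$ compound items. Let $W$ be the set of attributes that these items require, and assume $\pp\succ\mathbf0$.
\begin{itemize}
\item[(a)] A twin exists for some $(c,g,\pp)$ if and only if each attribute in $W$ has exactly one pure item.
\item[(b)] In that case, the numbers of attributes that occur among twins are exactly $k+n-h$ for $h_0\le h\le|W|$. Here $h_0$ is the least size of a set $H\subset W$ such that, on the compound rows of $Q$, each column in $W\setminus H$ is entrywise dominated by at least two columns in $H$.
\item[(c)] The set of $(c,g,\pp)$ that have a twin has positive Lebesgue measure if and only if every nonzero binary vector is a row of $Q$ and each unit vector occurs only once. It then has nonempty interior.
\end{itemize}
\end{corollary}

\subsubsection{Item-specific gates}

\begin{theorem}\label{ThmMixed}
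Two tests satisfying C1--3, with arbitrary AND and OR gates and any numbers of attributes, are confounded if and only if they are transposes.
\end{theorem}

A \emph{component} of a design is a connected component of its item-attribute graph.

\begin{corollary}\label{CorId}
Consider the class of all models satisfying C1--3 and $\pp\succ\mathbf0$. For a design in this class, the following are equivalent.
\begin{itemize}
\item[(a)] At all parameter values, the response distribution determines $k$, $Q$, the gates, $c$, $g$ and $\pp$ within the class.
\item[(b)] Every component contains either compound items of both kinds or two items with the same row of $Q$.
\end{itemize}
\end{corollary}

Call a design \emph{two-sided} if $\Top=\Bot=\emptyset$. For a complete design, this means that each attribute either has two pure items or enters compound items of both kinds. For these designs the competing model need not satisfy C2, C3 or positivity.

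This allows the estimator of \citet{LXY} to be extended to unknown gates. Given $N$ independent subjects, let $\alpha$ be the empirical moment vector, and put
$$S_\kappa=\min|T'\pp'-\alpha|.$$
The minimum is over all complete designs with $\kappa$ attributes, all $0\le g'_i\le c'_i\le1$, and all distributions $\pp'$. Let $\hat k$ be the least $\kappa$ with $S_\kappa\le N^{-1/4}$; it exists because $S_m=0$. Estimate the design and $(c,g,\pp)$ by a minimizer for $\kappa=\hat k$.

\begin{theorem}\label{ThmTwo}
Suppose that $\cS$ is two-sided and satisfies C1--2, and that $\pp\succ\mathbf0$.
\begin{itemize}
\item[(a)] Let $T'\pp'=T\pp$ for a complete design with $k'\le k$ attributes, parameters $g_i'\le c_i'$, and any distribution $\pp'$. Then the designs are equal and, after relabeling the attributes, $(c',g',\pp')=(c,g,\pp)$.
\item[(b)] Almost surely, $\hat k$, the estimated $Q$-matrix and the estimated gates are correct for all large $N$, and, after relabeling, $(\hat c,\hat g,\hat\pp)\to(c,g,\pp)$.
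\end{itemize}
\end{theorem}

\begin{remark}\label{RemLength}
For $k\ge2$, take $k$ pure items, the AND of all attributes, and the OR of all attributes. Theorem \ref{ThmTwo} applies to this test of length $k+2$. No shorter complete design is identifiable at all parameter values, because it is a DINA or DINO design that violates C2 \citep{GX19}. With a single gate, C1--3 require $k$ distinct columns of length $m-k$ and weight at least two. Thus $2^{m-k}-(m-k)-1\ge k$, and so $m>k+\log_2k$.
\end{remark}

\section{Discussions and implementation}\label{SecDisc}

\paragraph{The ambiguous populations.}
The distributions in \eqref{loglin} are ordinary log-linear models. Given the DINA parameters $c$ and $g$, the main effects are unrestricted. The only constraint is $c_j^\vee\le1$, that is,
\begin{equation}\label{thresh}
1+x_j\ge\frac{1-g_j}{1-c_j},\qquad j\in L.
\end{equation}
Suppose that each attribute has one pure item and that the compound items are the edges of a simple graph of minimum degree at least two. Let all slipping and guessing probabilities be $0.2$. Then every Ising distribution on that graph with conditional odds ratios of at least $4$ gives a model with a twin.

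\paragraph{Choosing the items.}
A test with one item for each nonempty set of attributes may seem the most informative choice. For $k\ge3$, Corollary \ref{CorTwin}(c) shows that it leaves the gate undetermined on an open set of parameters. By Corollary \ref{CorTwin}(a), repeating a single pure item removes all twins.

\paragraph{The order of $c$ and $g$.}
The generic estimator of \citet{LXY} minimizes over all $c,g\in[0,1]^m$. After its attributes are complemented, the DINO model in our example is a DINA model with matrix $Q'$ and with $c'$ and $g'$ interchanged. Their loss therefore tends to zero at both $Q$ and $Q'$, contrary to the lower bound in their Remark 3. Their Proposition 4 asserts that one column space does not contain the other. The example shows that the spaces can still meet at a point with $\pp\succ\mathbf0$, even under C1--3. The constraint $g_i\le c_i$ should thus be imposed in the minimization.

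\paragraph{Scope.}
Some condition such as C2 is needed in Theorem \ref{ThmPure}, since $Q'=\mathcal I_m$ fits every positive response distribution. Unlike \citet{GX21}, who fix the gate and $k$, we consider only complete competitors. We do not classify confounded tests with mixed gates that violate C3, and we make no claim that the estimator can be computed efficiently.

\section{Proofs of the theorems}\label{SecProof}

\subsection{Preliminary results: propositions and lemmas}

We begin with some elementary facts about complete designs. The rows of $T$ formed from one pure item per attribute make up a Kronecker product of invertible matrices, so $T$ has full column rank. The map $\xi$ is an order isomorphism from $\{0,1\}^k$ onto $\Xi$. Order isomorphisms between cubes are coordinate permutations, so $\Xi$ determines the design.

Let $e_i$ denote a unit vector. If $i$ is a pure item for attribute $l$, then $\xi(e_l)$ has its ones on $\{i\}\cup\up(i)$, and $\xi(\mathbf1-e_l)$ has its zeros on $\{i\}\cup\lo(i)$. We denote the latter pattern by $z^{(i)}$. It follows that, for any item $i$,
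\begin{equation}\label{corner}
e_i\in\Xi\iff i\in\Top,\qquad\mathbf1-e_i\in\Xi\iff i\in\Bot.
\end{equation}
Under C2, the sets $\Top$ and $\Bot$ are disjoint. If $i\in\Top$, then $\lo(i)$ consists of at least two items, all compound AND items. The dual statement holds for $\Bot$.

\begin{proposition}\label{PropSpace}
For a ladder with interlaced parameters, $C(T^\wedge)\cap C(T^\vee)$ is the range of $\Phi$. Let $T_O^\wedge$ and $T_O^\vee$ be the invertible $T$-matrices of the middle level. Then
$$\Phi T_O^\wedge=T^\wedge M^\wedge,\qquad\Phi T_O^\vee=T^\vee M^\vee,$$
where each of $M^\wedge$ and $M^\vee$ is nonnegative, has no zero row, and has a positive multiple of every unit vector among its rows.
\end{proposition}

\begin{proof}
The $\tau_\sigma$, $\sigma\subset L\cup H$, form a basis. Hence every vector has a unique expansion
$$\nu=\sum_{\sigma\subset L\cup H}x^\sigma\tau_\sigma\otimes\nu_\sigma.$$
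Describe a conjunctive profile by the set $Y\subset H$ of absent high attributes and by its middle part $y\in\{0,1\}^O$. Let $F(Y,y)\subset L$ be the set of low items with capability one, and let $\tau^\wedge_y$ be the $y$-th column of $T_O^\wedge$. By \eqref{split}, the corresponding column of $T^\wedge$ is
$$\prod_{j\in F(Y,y)}(1+x_j)^{-1}\sum_{X\subset F(Y,y)}x^X\tau_{X\cup Y}\otimes\tau_y^\wedge.$$
Now $X\subset F(Y,y)$ if and only if $X\cup Y$ is an antichain and $y_u=1$ for each $u$ that follows a member of $X$. Therefore $\nu\in C(T^\wedge)$ if and only if $\nu_\sigma=0$ for all $\sigma$ that are not antichains and
$$\nu_{X\cup Y}=\Pi_X\nu_Y\quad\text{for all antichains }X\cup Y,\ X\subset L,\ Y\subset H.$$
In that case the coefficient of the column $(Y,y)$ is
\begin{equation}\label{coef}
x^Y\prod_{j\in F(Y,y)}(1+x_j)\,[\nu_Y]_y,
\end{equation}
where $[\,\cdot\,]_y$ is the coordinate along $\tau_y^\wedge$.

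In the same way, the second identity in \eqref{split} shows that $\nu\in C(T^\vee)$ if and only if $\nu_\sigma=0$ off the antichains and $\nu_{X\cup Y}=\Pi_Y\nu_X$ on them. For an antichain $X\cup Y$, the operators $\Pi_X$ and $\Pi_Y$ act on disjoint sets of factors, and their product is $\Pi_{X\cup Y}$. The two systems thus hold together exactly when $\nu=\Phi\nu_\emptyset$.

Substituting $\nu_Y=\Pi_YT_O^\wedge\rho$ in \eqref{coef} defines $M^\wedge\rho$. The rows with $Y=\emptyset$ form a diagonal matrix with positive diagonal. Moreover,
$$\Pi_u^\vee\tau(\theta)=\frac{c_u^\vee-\theta}{c_u^\vee-g_u^\vee}\,\tau(g_u^\vee),\qquad g_u^\wedge<g_u^\vee<c_u^\wedge<c_u^\vee.$$
So $\Pi_u^\vee$ has positive entries in the basis $\tau(g_u^\wedge),\tau(c_u^\wedge)$. This proves the assertions about $M^\wedge$, and those about $M^\vee$ are dual.
\end{proof}

We now turn to the converse. Suppose that $T\pp=T'\pp'$ and $\pp\succ\mathbf0$. Put
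$$a_i=\frac{g_i'-g_i}{c_i-g_i},\quad b_i=\frac{c_i'-g_i}{c_i-g_i},\quad Z_i=\xi^i(\bA),\quad Z_i'=a_i+(b_i-a_i)\xi'^i(\bA'),$$
where $\bA\sim\pp$ and $\bA'\sim\pp'$. For every polynomial $f$ that is affine in each variable,
\begin{equation}\label{mom}
Ef(Z)=Ef(Z'),
\end{equation}
because both sides equal the expectation of $f$ at the vector with entries $(R^i-g_i)/(c_i-g_i)$. In particular $a_i\le EZ_i\le b_i$, so
\begin{equation}\label{ab}
a_i<1,\qquad b_i>0.
\end{equation}
For a set $I$ of items, an \emph{$I$-fiber} is a maximal set of patterns in $\Xi$ that agree outside $I$.

\begin{lemma}\label{LemFiber}
Let $f$ be affine in each variable and depend only on the variables in $I$. If $f(Z')=0$ almost surely, then $\sum_{z\in F}P(Z=z)f(z)=0$ for every $I$-fiber $F$.
\end{lemma}

\begin{proof}
Multiply $f$ by $z_i$ or by $1-z_i$ for each $i\notin I$, according to the value of that coordinate on $F$, and apply \eqref{mom}.
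\end{proof}

\begin{lemma}\label{LemPair}
Let $\cS$ satisfy C1--2, with $\pp\succ\mathbf0$ and $T\pp=T'\pp'$. Zeros in $\pp'$ and equalities $g_i'=c_i'$ are allowed. If $u\ne v$ and $u\le'v$, then one of the following holds:
\begin{itemize}
\item[(i)] $a_u=0$, $b_v=1$ and $u\le v$;
\item[(ii)] $a_u>0$, $b_v=1$, $u\in\Top$ and $\lo(u)\subset\lo(v)$;
\item[(iii)] $a_u=0$, $b_v<1$, $v\in\Bot$ and $\up(v)\subset\up(u)$;
\item[(iv)] $a_u>0$, $b_v<1$, and one of $u,v$ is in $\Top$ and the other in $\Bot$.
\end{itemize}
\end{lemma}

\begin{proof}
The polynomial $f=(z_u-a_u)(b_v-z_v)/\{(1-a_u)b_v\}$ vanishes at $Z'$. Put $\eta=-a_u/(1-a_u)$ and $\zeta=(b_v-1)/b_v$. At $(z_u,z_v)=10,00,11,01$, the values of $f$ are $1,\eta,\zeta,\eta\zeta$. By Lemma \ref{LemFiber}, on each $\{u,v\}$-fiber $f$ either vanishes or takes both signs. Let $F_0$ and $F_1$ be the fibers of $\mathbf0$ and $\mathbf1$.

If $\eta=\zeta=0$, the configuration $10$ never occurs. This is (i).

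If $\zeta=0\ne\eta$, then $F_0$ must contain $e_u$ and $\eta<0$. So $a_u>0$, and $u\in\Top$ by \eqref{corner}. Suppose that $v\in\lo(u)$. Then $z^{(u)}$ is alone in its fiber: the other attributes can be read from their pure items, and the attribute of $u$ from a second member of $\lo(u)$. Since $f(z^{(u)})=\eta\ne0$, this is impossible. Suppose next that $j\in\lo(u)$ and $j\not\le v$. Take a pattern with $z_j=1$ and $z_v=0$. On its fiber $z_u=1$, so $f$ is nonnegative there and not identically zero. This is also impossible, and (ii) follows. The case $\eta=0\ne\zeta$ is dual and gives (iii).

If $\eta\zeta\ne0$, then $F_0$ and $F_1$ each contain a second pattern. Hence there are pure items $i,j\in\{u,v\}$ with $\up(i)\subset\{u,v\}$ and $\lo(j)\subset\{u,v\}$. By C2 they measure different attributes. They are therefore incomparable, which gives $i\in\Top$ and $j\in\Bot$. It follows that $F_0=\{\mathbf0,e_i\}$ and $F_1=\{\mathbf1,\mathbf1-e_j\}$. If $i=u$, the values of $f$ on these fibers are $\eta,1$ and $\zeta,1$. If $i=v$, they are $\eta,\eta\zeta$ and $\zeta,\eta\zeta$. In both cases $\eta,\zeta<0$, which is (iv).
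\end{proof}

We record where the item parameters differ by means of four sets:
$$U=\{i:g_i>g_i'\},\quad U'=\{i:g_i'>g_i\},\quad D=\{i:c_i<c_i'\},\quad D'=\{i:c_i'<c_i\}.$$
Let $\mathcal E$ be the set of vectors obtained from patterns in $\Xi$ by raising any zeros in $U$ and lowering any ones in $D$. Define $\mathcal E'$ in the same way from $\Xi'$, $U'$ and $D'$.

\begin{lemma}\label{LemEnv}
If $\cS$ and $\cS'$ are confounded, then $\mathcal E=\mathcal E'$. In particular, this set is closed under raising coordinates in $U\cup U'$.
\end{lemma}

\begin{proof}
For item $i$, use the basis $\tau(\min(g_i,g_i')),\tau(\max(c_i,c_i'))$, labeled $0$ and $1$. The vector $\tau(g_i)$ has a positive coordinate at $0$. Its coordinate at $1$ is positive if $i\in U$ and zero otherwise. Similarly, $\tau(c_i)$ has a positive coordinate at $1$, and its coordinate at $0$ is positive if $i\in D$ and zero otherwise. In the product basis, $T\pp$ therefore has support $\mathcal E$. By the same argument, $T'\pp'$ has support $\mathcal E'$.
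\end{proof}

Two symmetries will shorten the arguments. \emph{Exchange} of the tests swaps primed and unprimed objects. \emph{Complementation} is the duality of \citet{LXY}, applied to both tests. It replaces $(g,c)$ by $(1-c,1-g)$ and reverses both orders. It also swaps AND with OR, $\Top$ with $\Bot$, $U$ with $D$, and $U'$ with $D'$.

\begin{proposition}\label{PropMain}
Let $\cS$ and $\cS'$ be confounded tests satisfying C1--2. Assume either that $\cS$ is DINA and $\cS'$ is DINO, or that both satisfy C3. Then
\begin{equation}\label{where}
U'\subset\Top,\qquad D'\subset\Bot,\qquad U\subset\Top',\qquad D\subset\Bot',
\end{equation}
and
\begin{equation}\label{spread}
\begin{aligned}
\lo(i)&\subset D&&(i\in U'),&\qquad\up'(i)&\subset U'&&(i\in D),\\
\lo'(i)&\subset D'&&(i\in U),&\qquad\up(i)&\subset U&&(i\in D').
\end{aligned}
\end{equation}
\end{proposition}

The proof is in the Appendix.

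\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{ThmDual}]
The blocks have disjoint sets of attributes, so
$$T=T_+^\wedge\otimes T_-^\vee\otimes T_0,\qquad T'=T_+^\vee\otimes T_-^\wedge\otimes T_0.$$
Tensor products of subspaces can be intersected factor by factor. By Proposition \ref{PropSpace}, $C(T)\cap C(T')$ thus consists of the vectors $(\Phi_+\otimes\Phi_-\otimes\mathcal I)\omega$ with $\omega\in C(T_*)=C(T_*')$. If $\omega=T_*\rho=T_*'\rho'$, the unique coefficients of this vector in $T$ and $T'$ are
$$\pp=(M_+^\wedge\otimes M_-^\vee\otimes\mathcal I)\rho,\qquad\pp'=(M_+^\vee\otimes M_-^\wedge\otimes\mathcal I)\rho'.$$
By Proposition \ref{PropSpace} again, $\pp\succ\mathbf0$ if and only if $\rho\succ\mathbf0$, and likewise for $\pp'$. The entries of $\pp$ and those of $\pp'$ both sum to the first entry of the common vector.

For existence, choose $\theta_u\in(g_u^\vee,c_u^\wedge)$ for each middle item $u$. Then $\omega=\bigotimes_u\tau(\theta_u)\otimes T_0\mathbf1$ has positive coefficients in both $T_*$ and $T_*'$, and it remains only to rescale.
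\end{proof}

\begin{proof}[Proof of Theorems \ref{ThmPure} and \ref{ThmMixed}]
Sufficiency is Theorem \ref{ThmDual}. For necessity, we apply Proposition \ref{PropMain} and put
$$B_+=U'\cup D,\qquad B_-=U\cup D'.$$
These sets are disjoint by \eqref{where} and the definitions of the four sets. Divide $B_+$ into
$$L=D\setminus U',\qquad O=U'\cap D,\qquad H=U'\setminus D.$$
Since $g_i'<c_i$ by \eqref{ab}, the parameters on $B_+$ satisfy \eqref{inter}, with the required equalities.

Each $i\in O\cup H$ lies in $\Top$. The items of $\lo(i)$ lie in $D$ and are compound in $\cS$, so they are not in $U'$. Thus $\lo(i)\subset L$, and $|\lo(i)|\ge2$. Symmetrically, each $i\in L\cup O$ lies in $\Bot'$ and has $\up'(i)\subset H$ and $|\up'(i)|\ge2$. Lemma \ref{LemPair}, applied in both directions, gives
\begin{equation}\label{same}
j\le v\iff j\le'v\qquad\text{whenever }g_j=g_j'\text{ and }c_v=c_v'.
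\end{equation}
In particular, the two orders agree on $L\times H$.

Each $j\in L$ therefore lies below a member of $H\subset\Top$ in $\cS$, and so is a compound AND item of $\cS$. Let $i$ be a pure item of an attribute that $j$ requires. Then $i\notin\Bot$, so $i\notin D'$. If $i\in D$, then $i\in O$, because the items of $L$ are compound. Otherwise $c_i=c_i'$, and \eqref{same} gives $i\in\up'(j)\subset H$. Consequently, in $\cS$ the items of $B_+$ require only the attributes of $O\cup H$, and no other item requires these attributes. Symmetrically, in $\cS'$ the items of $H$ are compound OR items, the items of $B_+$ require only the attributes of $L\cup O$, and no other item requires these.

Define $\sqsubset$ by $\le$ on $L\times(O\cup H)$ and by $\le'$ on $(L\cup O)\times H$. To check transitivity, let $j\sqsubset u\sqsubset v$. Then $u\in O$ and $v\in H$, so $a_u>0$ and $b_v=1$. Lemma \ref{LemPair}(ii) gives $j\in\lo(u)\subset\lo(v)$. Hence $B_+$ is a ladder, if nonempty, and $\cS$ and $\cS'$ are its two readings. Exchange gives the corresponding statement for $B_-$.

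On the remaining set $B_0$ the item parameters agree. By \eqref{mom}, $Z$ and $Z'$ have the same law on $B_0$. The two complete designs on $B_0$ thus have the same ideal patterns, and so are equal. Hence the tests are transposes.

In the setting of Theorem \ref{ThmPure}, $\cS$ has no compound OR item and $\cS'$ has no compound AND item. So $B_-$ is empty and $B_0$ contains no compound item.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorTwin}]
By Theorem \ref{ThmPure}, a twin comes from a ladder in which $L$ is the set of compound items and $O\cup H$ corresponds to $W$. Each attribute of $W$ then has one pure item, and transitivity shows that $H$ has the domination property in (b). Conversely, given such an $H$, order $L\times W$ according to $Q$ and order $(W\setminus H)\times H$ by domination. This is a ladder, and Theorem \ref{ThmDual} gives a twin with $k+n-|H|$ attributes. The domination property holds for $H=W$ and passes to supersets. This proves (a) and (b).

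For (c), note that there are finitely many possible ladders. Suppose that $u\in O$ and $u\sqsubset v$. By \eqref{coef}, the odds of $A^u$ given the other attributes are the same for all their configurations with $A^v=0$. As $|H|\ge2$, this confines $\pp$ to a null set. If $O=\emptyset$ and $B_0\ne\emptyset$, the attributes of $H$ are independent of the others, which again defines a null set.

If $O=B_0=\emptyset$, then $\pp$ is given by \eqref{loglin}, with arbitrary $x_v>0$ and with $x_j$ subject to \eqref{thresh}. Thus $\log p_{\bA}$ is a combination of $1$ and the monomials $\xi^i(\bA)$. If some square-free monomial is missing, these distributions form a null set. If none is missing and all $c_j<1$, they include every $\pp$ whose log-linear interactions of order at least two are large enough. These conditions hold on a nonempty open set of $(c,g,\pp)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorId}]
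Assume (b), and apply Theorem \ref{ThmMixed} to a competitor in the class. A component inside $B_+$ or $B_-$ has compound items of one kind and no repeated pure item. It has no two equal compound rows either, since these items would violate C3 in $\cS'$. Hence $B_+=B_-=\emptyset$. The tests are then equal, and $\pp=\pp'$ because $T$ has full column rank.

If (b) fails, some component is a reading of a ladder with $O=\emptyset$ whose incidence matrix has distinct rows and distinct columns. Replacing it by the other reading gives a different design that satisfies C1--3. By Theorem \ref{ThmDual}, (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTwo}]
(a) Only case (i) of Lemma \ref{LemPair} can occur. Thus, for $u\ne v$,
\begin{equation}\label{genuine}
u\le'v\quad\Longrightarrow\quad a_u=0,\quad b_v=1,\quad u\le v.
\end{equation}
Let $P'$ contain one pure item for each attribute of the primed design. In that design, each $h\notin P'$ is the AND or the OR of a set $I_h\subset P'$. In the AND case,
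$$f_h(z)=(b_h-z_h)\prod_{t\in I_h}(z_t-a_t)$$
vanishes at $Z'$. The OR case follows throughout by complementation.

We first locate $P'$. Let $h\notin P'$ be pure in $\cS$, and suppose that it is the AND of $I_h$. By \eqref{genuine}, $I_h\subset\up(h)$. Suppose that $I_h$ contains no pure item of $\cS$, so that it consists of compound OR items. Then $z^{(h)}$ is alone in its $(I_h\cup\{h\})$-fiber: the other attributes can be read from their pure items, and the attribute of $h$ from a member of $\lo(h)\ne\emptyset$. But $f_h(z^{(h)})=b_h\prod_t(1-a_t)>0$, contrary to Lemma \ref{LemFiber}. So $I_h$ contains a pure item for the attribute of $h$. Hence $P'$ contains a pure item for every attribute of $\cS$. As $k'\le k$, we get $k'=k$, and we label both sets of attributes by $P'$.

By \eqref{genuine}, an item $h\notin P'$ that is the AND of $I_h$ has $a_h=0$, and in $\cS$ it is the AND of a set $J_h\supset I_h$. The dual statement holds for OR items, and both apply to pure items. So each item has the same type in the two designs: pure, compound AND, or compound OR.

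For $l\in P'$, choose $h\in\lo(l)$. Then $a_h=0$, and \eqref{mom} gives
$$(b_l-1)EZ_h=E\{Z_h(b_l-Z_l)\}=E\{Z_h'(b_l-Z_l')\}\ge0.$$
Thus $b_l\ge1$, and dually $a_l\le0$. Suppose that $l\in J_h\setminus I_h$ for an AND item $h$. On the $(I_h\cup\{h\})$-fiber of $z^{(l)}$ we have $z_h=0$. So $f_h$ is nonnegative there, and it is positive at $z^{(l)}$. This contradicts Lemma \ref{LemFiber}, and hence the designs are equal.

Two-sidedness and \eqref{genuine} now give $a_l=0$ and $b_l=1$ for all $l\in P'$. By \eqref{mom}, $\pp'=\pp$. For an AND item $h\notin P'$, the identity $EZ_h=EZ_h'=b_hEZ_h$ gives $b_h=1$. Dually, $a_h=0$ for the OR items.

(b) By Hoeffding's inequality and the Borel--Cantelli lemma, $|\alpha-T\pp|=o(N^{-1/4})$ almost surely. So $S_k\le N^{-1/4}$ for all large $N$. There are finitely many designs, each with a compact parameter set. By (a), the moment vectors of every incorrect complete design with at most $k$ attributes are at a positive distance from $T\pp$. Hence $\hat k$ and the estimated design are eventually correct. After the attributes are aligned, every limit point of the parameter estimates has moment vector $T\pp$, and so equals $(c,g,\pp)$ by (a).
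\end{proof}

\appendix

\section{Technical proofs}

\begin{proof}[Proof of Proposition \ref{PropMain}]
Lemma \ref{LemPair} applies in both directions. Besides \eqref{same}, it gives
\begin{equation}\label{F1}
\begin{aligned}
\up(i)\ne\emptyset&\Rightarrow i\notin U',&\qquad\lo(i)\ne\emptyset&\Rightarrow i\notin D',\\
\up'(i)\ne\emptyset&\Rightarrow i\notin U,&\qquad\lo'(i)\ne\emptyset&\Rightarrow i\notin D.
\end{aligned}
\end{equation}
If $i\in U'$ and $\up'(i)\ne\emptyset$, then case (ii) or (iv) of the lemma holds with $u=i$, and \eqref{F1} excludes $i\in\Bot$. Together with the two symmetries, this gives
\begin{equation}\label{F2}
\begin{aligned}
i\in U',\ \up'(i)\ne\emptyset&\Rightarrow i\in\Top,&\qquad i\in D',\ \lo'(i)\ne\emptyset&\Rightarrow i\in\Bot,\\
i\in U,\ \up(i)\ne\emptyset&\Rightarrow i\in\Top',&\qquad i\in D,\ \lo(i)\ne\emptyset&\Rightarrow i\in\Bot'.
\end{aligned}
\end{equation}
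Note that an item with $\up(i)=\emptyset$ either lies in $\Top$ or is a compound OR item. We also need two consequences of Lemma \ref{LemEnv}.

\begin{itemize}
\item[(E1)] \emph{If $l\in U$ is a compound OR item of $\cS'$, then $\cS'$ has a pure item $s\in D'$ with $l\in\up'(s)\subset\{l\}\cup D'$.}

Indeed, $e_l\in\mathcal E=\mathcal E'$. As $l\notin U'$, some $z'\in\Xi'$ has $z_l'=1$ and all its other ones in $D'$. Take a pure item $s\le'l$ with $z_s'=1$.

\item[(E2)] \emph{If $u\in U'\cap\Top$ and $j\in\lo(u)\setminus D$, then $\cS$ has a pure item $l\in U$ with $j\in\lo(l)\subset\lo(u)\cup U$.}

Indeed, raising coordinate $u$ of $z^{(u)}$ shows that the vector with zero set $\lo(u)$ lies in $\mathcal E$. So some $z\in\Xi$ has $z_j=0$ and all its zeros in $\lo(u)\cup U$. Since $j$ is a compound AND item, there is a pure item $l$ with $j\le l$ and $z_l=0$. The set $\lo(u)$ contains no pure item, so $l\in U$.
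\end{itemize}

\subsubsection*{Case 1: $\cS$ is DINA and $\cS'$ is DINO}

Here $\Bot=\Top'=\emptyset$, and \eqref{F1} gives $U'\subset\Top$ and $D\subset\Bot'$. Suppose that $l\in U$. By \eqref{F1}, $l$ is a compound OR item of $\cS'$. Take $s$ as in (E1). By C2, $\up'(s)$ contains an item $i\ne l$. Then $i\in D'$ and $s\in\lo'(i)$, so $i\in\Bot$ by \eqref{F2}, which is impossible. Thus $U=\emptyset$, and (E2) gives $\lo(u)\subset D$ for all $u\in U'$.

Exchange followed by complementation preserves the hypothesis of this case. It yields $D'=\emptyset$, and $\up'(i)\subset U'$ for all $i\in D$.

\subsubsection*{Case 2: both tests satisfy C3}

Call an item a \emph{conjunction} of a test if it is a compound AND item, or a pure item whose attribute has another pure item. Its indicator is then a product of indicators of other pure items. Define \emph{disjunctions} dually. If $i$ is pure, then $\lo(i)$ consists of conjunctions and $\up(i)$ of disjunctions.

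\medskip\noindent\emph{Step 1. A conjunction of either test has $g_i=g_i'$, and a disjunction of either test has $c_i=c_i'$.}

By complementation it suffices to treat conjunctions. Let $K'$ be the set of conjunctions of $\cS'$ that lie in $U'$, and let $K$ be the set of conjunctions of $\cS$ that lie in $U$. By \eqref{F1}, we need to show that both are empty. We claim that
\begin{equation}\label{ascent}
\text{for each }h\in K'\text{ there is an }i\in K\cap\up'(h)\text{ that is compound in }\cS.
\end{equation}

Let $h\in K'$. By \eqref{F2}, $h\in\Top$, so $\lo(h)\ne\emptyset$ and $h\notin D'$. A conjunction of $\cS'$ is not in $\Bot'$, so \eqref{F2} also gives $h\notin D$. Hence $b_h=1$. Write $\xi'^h=\prod_{t\in I}\xi'^t$ with $I\subset\up'(h)$. Then
$$f(z)=(1-z_h)\prod_{t\in I}(z_t-a_t)$$
vanishes at $Z'$.

No $t\in I$ belongs to $\lo(h)$. Such a $t$ would be compound in $\cS$, so Lemma \ref{LemPair}(ii) would apply to $h\le't$ and give $t\in\lo(t)$. It follows that $f(z^{(h)})>0$. By Lemma \ref{LemFiber}, some $z\in\Xi$ agrees with $z^{(h)}$ outside $I\cup\{h\}$ and has $f(z)<0$. This pattern has three properties:
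\begin{itemize}
\item its zeros lie in $\{h\}\cup\lo(h)\cup I$;
\item every $i\in I$ with $z_i=0$ has $a_i\ne0$;
\item some $t\in I$ has $z_t=0$ and $a_t>0$.
\end{itemize}
For this $t$, \eqref{F1} gives $\up(t)=\emptyset$.

Suppose that $t$ is a compound OR item of $\cS$, say the OR of a set $J$ of pure items. Each $l\in J$ has $z_l=0$. It is not $h$, since $h\in\Top$, and it is not in $\lo(h)$, since it is pure. So $l\in I$, and $b_l\le1$ by \eqref{F1}. Now $Z_t\prod_{l\in J}(1-Z_l)=0$. On the other hand, $Z_t'\prod_{l\in J}(1-Z_l')$ is nonnegative, and it is positive when $\bA'=\mathbf0$. This contradicts \eqref{mom}.

Therefore $t\in\Top$. Both $\lo(t)$ and $\lo'(t)$ are nonempty, so $b_t=1$, and Lemma \ref{LemPair}(ii) gives $\lo(h)\subset\lo(t)$. By C3 there is an $i\in\lo(t)\setminus\lo(h)$. This is a compound AND item of $\cS$ with $z_i=0$. Hence $i\in I$ and $a_i\ne0$. Since $i\notin U'$ by \eqref{F1}, we have $i\in U$. This proves \eqref{ascent}.

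By exchange, for each $i\in K$ there is an $h^*\in K'\cap\up(i)$. So it suffices to show that $K'$ is empty. If it is not, choose $h\in K'$ with $|\lo(h)|$ largest. Take $i$ as in \eqref{ascent}, and then take $h^*$. As $i$ is compound in $\cS$, Lemma \ref{LemPair}(ii) gives $\lo(h)\subset\lo(i)$. As $h^*\in\Top$ and $i\le h^*$, we have $\lo(i)\cup\{i\}\subset\lo(h^*)$. This contradicts the choice of $h$.

\medskip\noindent\emph{Step 2. Proof of \eqref{where}.}

By the symmetries it suffices to show that $U\subset\Top'$. Otherwise, by \eqref{F1}, some $l\in U$ is a compound OR item of $\cS'$. Take $s\in D'$ as in (E1). By Step 1 no member of $\up'(s)$ is in $D'$, so $\up'(s)=\{l\}$. Condition C2 then gives $\lo'(s)\ne\emptyset$, and \eqref{F2} gives $s\in\Bot$.

Thus $\up(s)$ contains at least two items, and each of them has $c_i=c_i'$ by Step 1. Also $g_s=g_s'$ by \eqref{F1}, since $\up(s)$ and $\up'(s)$ are both nonempty. By \eqref{same}, $\up(s)\subset\up'(s)=\{l\}$, a contradiction.

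\medskip\noindent\emph{Step 3. Proof of \eqref{spread}.}

Suppose that one of the inclusions fails. Choose a failure for which the set on the left is smallest. By the symmetries, we may assume that it is given by $u\in U'$ and $j\in\lo(u)\setminus D$. Take $l\in U$ as in (E2). By Step 1, $\lo(l)$ does not meet $U$, so $\lo(l)\subset\lo(u)$. By C3 this inclusion is strict.

By Step 2, $l\in\Top'$. So $l$ is pure in both tests, and $\lo(l)$ and $\lo'(l)$ are both nonempty. Hence $c_l=c_l'$ by \eqref{F1}, and Step 1 and \eqref{same} give $\lo'(l)=\lo(l)$. The item $j$ belongs to this set. It is compound in $\cS$, so $j\notin D'$ by \eqref{where}. Thus the inclusion $\lo'(l)\subset D'$ fails, although $l\in U$ and $|\lo'(l)|<|\lo(u)|$. This contradicts the choice of $u$.
\end{proof}

\end{document}
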